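# Episodic Convex Reinforcement Learning without Observing States

Claude

*Autonomous unpublished manuscript*

## Abstract

In concave utility reinforcement learning (CURL), a learner minimizes a convex function of the state-action distribution that its policy induces in a finite-horizon Markov decision process (MDP). Known methods for bandit CURL observe values of this function, but they also need the transition kernel or the agent's trajectories. We show that the values suffice by themselves. With two values per episode, a learner that never sees a state achieves $\tilde O(\sqrt T)$ regret against adversarial convex losses in every MDP, with polynomial dependence on all parameters. With one value, regret can stay linear for exponentially many episodes. For a fixed Lipschitz objective, polynomially many values find a near-optimal policy, with logarithmic dependence on the accuracy. These upper bounds use exponential computation. For a fixed smooth objective we give a polynomial-time method: repeated backward induction converges globally, at a rate independent of the kernel and of the numbers of states and actions.

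## 1. Introduction

An episodic MDP has a horizon $N$, a set $\mathcal X$ of $S$ states, a set $\mathcal A$ of $A$ actions, and a transition kernel $p$. Each policy $\pi$ induces a sequence $\mu^{\pi,p}$ of state-action distributions. Reinforcement learning (RL) minimizes a linear function of this sequence. CURL, or convex RL, allows any convex function $F$:

$$\min_\pi\ J(\pi):=F(\mu^{\pi,p}).$$

This covers exploration, imitation and several mean-field control problems (Hazan et al., 2019; Zahavy et al., 2021).

Moreno et al. (2025) introduced a bandit version in which the objective $F^t$ changes adversarially and episode $t$ reveals the number $F^t(\mu^{\pi^t,p})$. One of their algorithms knows $p$, and the other estimates it from trajectories. Both need this information because $J$ is not convex in $\pi$, and the change of variables that makes it convex is determined by $p$.

We ask whether the information is necessary: **can CURL be solved from values of the objective alone?** For example, an operator may broadcast a policy to a large population and measure an aggregate cost, while individual states remain private. We call a learner *blind* if it does not know $p$ and observes nothing but such values.

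**Contribution 1.** With two values per episode, a blind learner achieves regret $\tilde O(LN^3S^{3/2}A\sqrt T)$ against $L$-Lipschitz convex losses, for every kernel (Thm. 3.2). Up to logarithms, this is within a factor $\sqrt A$ of the bound that Moreno et al. (2025) prove with trajectories and full knowledge of each loss. The second value is necessary in general (Prop. 3.3). Under their positivity assumption on $p$, one value gives their $T^{3/4}$ rate without trajectories (Thm. 3.4).

**Contribution 2.** For a fixed objective, a blind learner finds a $\gamma$-optimal policy from $\mathrm{poly}(N,S,A)\log(1/\gamma)$ values (Thm. 4.2). If $F$ is $\beta$-smooth, $k$ passes of backward induction reach error $O(\beta N/k)$, and the convergence is geometric if $F$ is also strongly convex (Thm. 4.3). So a form of dynamic programming solves smooth CURL, although the usual Bellman equations fail.

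**Table 1.** Regret bounds, omitting factors polynomial in $N,S,A,L$ and $1/\varepsilon$, and logarithms.

| | Access to the MDP | Feedback on the loss | Condition on $p$ | Regret | Efficient |
|---|---|---|---|---|---|
| Moreno et al. (2025) | trajectories | all of $F^t$ | none | $\sqrt T$ | yes |
| Moreno et al. (2025) | trajectories | one value | $p\ge\varepsilon$ | $T^{3/4}$ | yes |
| Moreno et al. (2025) | $p$ known | one value | none | $T^{3/4}$ | yes |
| Zhuo et al. (2026) | none | sampled return, fixed linear loss | none | $(SA)^N\sqrt T$ | yes |
| **Thm. 3.2** | none | two values | none | $\sqrt T$ | no |
| **Thm. 3.4** | none | one value | $p\ge\varepsilon$ | $T^{3/4}$ | no |

### 1.1. Related Work

**Offline CURL.** The methods of Hazan et al. (2019) and Zahavy et al. (2021) compute or estimate $\mu^{\pi,p}$. Policy gradient methods can work with $J$ alone (Zhang et al., 2020; Fatkhullin et al., 2024). Their bounds involve the Lipschitz constant of $\mu\mapsto\pi$ or a distribution mismatch coefficient (Agarwal et al., 2021), which can be exponential in $N$ or infinite. For nonlinear $F$, we know of no earlier bound on the number of queries to $J$ that is polynomial for all kernels, even when queries return exact gradients.

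**Online CURL.** The closest work is Moreno et al. (2025), whose value feedback we adopt. Ghai et al. (2022) and Barakat et al. (2026) study online losses that are convex after an unknown change of variables. They require this change to be compatible with a mirror map, and we need no such condition. Two-point feedback is due to Agarwal et al. (2010).

**RL approaches.** Zhuo et al. (2026) study fixed linear losses when only the sampled return is observed, and prove that exponential dependence on $N$ is unavoidable. Our Prop. 3.3 is a simple analogue for value feedback. For linear losses, one backward pass over the policy is the method of Bagnell et al. (2003).

**Techniques.** Our online method combines the statewise regret decomposition of Even-Dar et al. (2009), the time-selection weights of Blum and Mansour (2007), and the Prod update of Cesa-Bianchi et al. (2007). We add a quantile rule that handles weights of exponentially different sizes. Our offline cuts follow the centerpoint arguments of Rusciano (2019) and Chen et al. (2024), and use the finite differences of Lee et al. (2018). Bounding gradient changes by the progress of block minimization is known for convex functions (Hong et al., 2017). We show how to use this bound for the non-convex $J$ without any dependence on $p$.

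## 2. Problem Formulation

### 2.1. Setting

Let $\mathcal A=[A]$ with $A\ge2$, and let $\Pi=(\Delta_{\mathcal A})^{\mathcal X\times N}$ be the set of Markov policies. Write $\pi_{n,x}=\pi_n(\cdot|x)$, and let $p_1$ be the law of the first state. The state and state-action distributions are

$$\rho^{\pi,p}_1=p_1,\qquad \mu_n^{\pi,p}(x,a)=\rho_n^{\pi,p}(x)\pi_n(a|x),\qquad \rho^{\pi,p}_{n+1}(x')=\sum_{x,a}\mu^{\pi,p}_n(x,a)\,p_{n+1}(x'|x,a).\tag{1}$$

We drop the superscript $p$ for the true kernel.

Each objective is convex and $L$-Lipschitz for $\|\cdot\|_1$ on $(\Delta_{\mathcal X\times\mathcal A})^N$. It need not be a sum over steps. It has a measurable choice of subgradients $\ell$ with $\|\ell\|_\infty\le L$: take the subgradient of least Euclidean norm of the extension $\inf_\nu\{F(\nu)+L\|\cdot-\nu\|_1\}$. Set $B:=2LN$, so that any two values of $J$ differ by at most $B$.

In episode $t$, the adversary chooses $F^t$ knowing the past but not the learner's current random draws. Let $J^t(\pi)=F^t(\mu^\pi)$. With *two values*, the learner plays $\pi^{t,+},\pi^{t,-}\in\Pi$ and observes $J^t$ at both. Its regret against a fixed $\pi^*\in\Pi$ is

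$$R_T(\pi^*)=\sum_{t=1}^T\Big(\tfrac12J^t(\pi^{t,+})+\tfrac12J^t(\pi^{t,-})-J^t(\pi^*)\Big).$$

With *one value*, the two policies must coincide. In the *offline* problem, $F$ is fixed and we count queries to $J$. The learner knows $N,S,A,L$ and $T$.

### 2.2. Preliminary Results

For $\alpha\in(0,1/4]$, let $v_a=(1-\alpha)e_a+(\alpha/A)\mathbf 1$, where $e_a$ is a basis vector of $\mathbb R^A$. Let $\Delta^\alpha$ be the convex hull of the $v_a$, and let $\Pi_\alpha=(\Delta^\alpha)^{\mathcal X\times N}$. For $\ell\in\mathbb R^{NSA}$, define

$$Q^{\pi,\ell}_{n,x}(a)=\mathbb E^\pi\Big[\sum_{j\ge n}\ell_j(x_j,a_j)\,\Big|\,x_n=x,\ a_n=a\Big].$$

This depends on $\pi$ only through the steps after $n$. We write $\mathrm{TV}$ for total variation distance. The first lemma collects standard facts.

**Lemma 2.1.** *Let $\pi,\pi'\in\Pi$.*

1. *With the other steps fixed, $\mu^\pi$ is affine in $\pi_n$.*
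2. *$\langle\ell,\mu^\pi-\mu^{\pi'}\rangle=\sum_{n,x}\rho^{\pi'}_n(x)\langle Q^{\pi,\ell}_{n,x},\pi_{n,x}-\pi'_{n,x}\rangle$.*
3. *$|J(\pi)-J(\pi')|\le B\sum_n\max_x\mathrm{TV}(\pi_{n,x},\pi'_{n,x})$.*
4. *If $\pi\in\Pi_\alpha$, then $\rho_n^{\pi'}\le(A/\alpha)^N\rho_n^\pi$.*

**Candidate kernels.** Define

$$\eta=\frac{\alpha}{2NS}\Big(\frac\alpha A\Big)^N,\qquad G=\big\{e^{-j\alpha/N}:\ j=0,1,\dots,\lceil (N/\alpha)\log(1/\eta)\rceil\big\}.$$

Let $\mathcal P$ be the set of arrays with the shape of $p$ and entries in $G$. These arrays are not normalized, but (1) still defines a positive number $\rho_n^{\pi,q}(x)$ for $q\in\mathcal P$. We have

$$\Lambda:=\log(A|\mathcal P|)=O\big(NS^2A\log(NSA/\alpha)\big).$$

Let $\bar p\in\mathcal P$ be $p$ with each entry rounded up to $G$, and set $s^\pi_n(x):=\rho_n^{\pi,\bar p}(x)$. The learner does not know $\bar p$.

**Perturbed policies.** Let $\mathcal I=[N]\times\mathcal X\times[A-1]$ and $d=|\mathcal I|$. For $\pi\in\Pi_\alpha$ and $u\in[-1,1]^{\mathcal I}$, define

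$$\pi[u]_{n,x}=\pi_{n,x}+\sigma\sum_{b<A}u_{n,x,b}(e_b-e_A),\qquad\sigma=\frac{\alpha^2}{NA^2}.$$

With $\ell$ the chosen subgradient of $F$ at $\mu^{\pi[u]}$, the policy subgradient is

$$g_{n,x,b}(u)=\rho_n^{\pi[u]}(x)\big(Q^{\pi[u],\ell}_{n,x}(b)-Q^{\pi[u],\ell}_{n,x}(A)\big).$$

Arrays indexed by $\mathcal I$ are always extended by zero at $b=A$. By Lem. 2.1(1, 2), for each $i\in\mathcal I$,

$$u_i\mapsto J(\pi[u])\ \text{ is convex, with subgradient }\ \sigma g_i(u).\tag{2}$$

The next lemma replaces the gradient inequality for convex functions.

**Lemma 2.2.** *For each $\pi^*\in\Pi$ there are distributions $c_n\in\Delta_{\mathcal X\times\mathcal A}$, depending only on $p,\pi^*$ and $\alpha$, with the following properties. For all $F$, all $\pi\in\Pi_\alpha$ and all $u\in[-1,1]^{\mathcal I}$,*

$$s_n^\pi(x)\ge\eta/2,\qquad |g_{n,x,b}(u)|\le\tfrac32Bs^\pi_n(x),\qquad|J(\pi[u])-J(\pi)|\le\tfrac12\alpha BN,\tag{3}$$

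$$J(\pi)-J(\pi^*)\le\sum_{n,x,a}c_n(x,a)\frac{\langle g_{n,x}(u),\pi_{n,x}-v_a\rangle}{s_n^\pi(x)}+5\alpha BN.\tag{4}$$

*If all entries of $p$ are at least $\varepsilon$, the same holds with $\sigma=\alpha\varepsilon/(NA^2)$.*

Both lemmas are proved in App. A.

## 3. Online CURL without Trajectories

### 3.1. Limitations of previous approaches

Mirror descent on state-action distributions needs an estimate of $p$, which values may never provide. Running a no-regret algorithm at each state meets a different obstacle. Differences of values reveal $g_{n,x}$, so such an algorithm controls $\sum_t\langle g^t_{n,x},\pi^t_{n,x}-v_a\rangle$. By (4), we need the same sum with term $t$ divided by $s_n^{\pi^t}(x)$. These divisors are unknown and change with $t$. The terms have both signs, so one sum does not control the other.

We will control the reweighted sums for all candidates $q\in\mathcal P$ together. A direct use of multiplicative weights fails, because a wrong candidate can have an exponentially small divisor and hence an exponentially large payoff.

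### 3.2. Two values per episode

Two observations lead to Alg. 1. First, $\rho_n^{\pi,q}$ depends only on $\pi_1,\dots,\pi_{n-1}$, so the policy can be built in one forward pass. Second, by (3), observing a large slope refutes every candidate that says the state is rarely visited.

At each state, the algorithm therefore ignores the candidates with the smallest divisors, up to a fraction $\tau$ of the weight. If the observed slope is small, ignoring them costs a term of order $\tau^2$. If it is large, they are eliminated, and their lost weight pays for the growth of all the others.

> **Algorithm 1: Blind online CURL**
>
> **Input:** $\alpha$, $\sigma$, learning rate $\tau\le1/2$, scale $M$.
>
> **Init.:** $w_{n,x}(q,a)=1/(A|\mathcal P|)$ for all $n,x,a$ and $q\in\mathcal P$.
>
> For $t=1,\dots,T$:
>
> 1. For $n=1,\dots,N$ and each $x$, compute $\rho^q:=\rho_n^{\pi^t,q}(x)$ for all $q$. Let $m$ be the least number such that the pairs $(q,a)$ with $\rho^q\le m$ carry at least a fraction $\tau$ of the weight $w_{n,x}$. Set
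> $$\pi^t_{n,x}=\frac{\sum_{(q,a):\rho^q\ge m}w_{n,x}(q,a)\,v_a/\rho^q}{\sum_{(q,a):\rho^q\ge m}w_{n,x}(q,a)/\rho^q}.\tag{5}$$
> 2. Draw $i^t=(n,x,b)\in\mathcal I$ and $u\in[-1,1]^{\mathcal I}$ uniformly and independently. Let $u^\pm$ be $u$ with coordinate $i^t$ set to $\pm1$.
> 3. Play $\pi^t[u^+]$ and $\pi^t[u^-]$, and set $y^t=\big(J^t(\pi^t[u^+])-J^t(\pi^t[u^-])\big)/(2\sigma)$.
> 4. At the drawn pair $(n,x)$ only, update for all $(q,a)$
> $$w_{n,x}(q,a)\leftarrow w_{n,x}(q,a)\Big(1+\tau\frac{y^t\,(\pi^t_n(b|x)-v_a(b))}{M\rho^q}\Big)\mathbf 1\{|y^t|\le M\rho^q\}.$$

Let $\mathbb E_t$ condition on the past and on $F^t$, and define $\bar y^t_i=\mathbb E_t[y^t\mid i^t=i]$.

**Proposition 3.1.** *Suppose that $|y^t|\le Ms^{\pi^t}_n(x)$ whenever $(n,x)$ is drawn. Then, for every $(n,x,a)$,*

$$\mathbb E\sum_{t=1}^T\frac{\langle\bar y^t_{n,x},\pi^t_{n,x}-v_a\rangle}{s_n^{\pi^t}(x)}\le M\Big(\frac{d\Lambda}\tau+4\tau T\Big).$$

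The bound does not depend on the range of the divisors. Combined with Lem. 2.2, it gives our main result. Both are proved in App. B.

**Theorem 3.2.** *Run Alg. 1 with $\alpha=1/(4T)$, $M=2B$ and $\tau=\frac12\min\{1,\sqrt{d\Lambda/T}\}$. For every kernel, every sequence of convex $L$-Lipschitz objectives and every $\pi^*\in\Pi$,*

$$\mathbb E[R_T(\pi^*)]\le16LN^2\sqrt{d\Lambda T}+4LN^2=O\Big(LN^3S^{3/2}A\sqrt{T\log(NSAT)}\Big).$$

*The bound still holds if each observed value has an arbitrary error of size at most $\xi=\alpha B\sigma\eta/2$.*

The order $\sqrt T$ is optimal, since the problem contains prediction with two experts. The tolerance satisfies $\log(L/\xi)=O(N\log(AT)+\log S)$, so $\tilde O(N)$ bits of precision suffice.

### 3.3. One value per episode

Both the second value and a precision of order $N$ bits are needed.

**Proposition 3.3.** *Let $S=2$, and consider affine $1$-Lipschitz objectives.*

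1. *For each blind learner with one value per episode, there are a kernel, a fixed sequence of $[0,1]$-valued objectives and a policy $\pi^*$ with $\mathbb E[R_T(\pi^*)]\ge\frac14\min\{T,\lfloor A^N/2\rfloor\}$.*
2. *Suppose that an offline blind learner makes $K$ queries, each answered with error at most $\xi>0$. On some instance, the probability that its output has suboptimality below $1/2$ is at most $(1+K/\xi)A^{-N}$.*

The first obstruction disappears under Asm. 4.2 of Moreno et al. (2025), which requires all entries of $p$ to be at least a known $\varepsilon>0$. In Step 3 of Alg. 1, draw a uniform sign $\varsigma$, play only $\pi^t[u^\varsigma]$, and set $y^t=\varsigma J^t(\pi^t[u^\varsigma])/\sigma$.

**Theorem 3.4.** *Suppose that $p\ge\varepsilon$ entrywise and that each $F^t$ takes values in $[0,N]$. With the parameters given in App. B.3, this variant satisfies, for every $\pi^*\in\Pi$,*

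$$\mathbb E[R_T(\pi^*)]=\tilde O\big(\varepsilon^{-1}\sqrt L\,N^3S^{3/4}A^{3/2}T^{3/4}\big).$$

The proofs are in Apps. B.3 and B.4.

## 4. Offline CURL without Trajectories

### 4.1. Cutting-plane method

In convex optimization, a subgradient discards a half-space of possible minimizers. Here it will discard guesses for the pair $(\bar p,c)$ in (4).

Let $\Theta$ be the set of pairs $\theta=(q,c')$, where $q\in\mathcal P$ and $c'\in[0,1]^{NSA}$ has entries that are multiples of $\alpha/(SA)$. Each guess proposes a direction of improvement at every $\pi\in\Pi_\alpha$:

$$V_\theta(\pi)_{n,x}=\sum_a\frac{c'_n(x,a)}{\rho_n^{\pi,q}(x)}(v_a-\pi_{n,x}).$$

There is always a policy at which any answer refutes many guesses.

**Lemma 4.1.** *For every nonempty $\Theta'\subseteq\Theta$, there is $\pi\in\Pi_\alpha$ such that, for every vector $z$, at least $|\Theta'|/(d+1)$ elements $\theta\in\Theta'$ satisfy $\langle z,V_\theta(\pi)\rangle\ge0$.*

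> **Algorithm 2: Blind cutting planes**
>
> **Input:** $\alpha$ and $h\in(0,1]$. **Init.:** $\Theta'=\Theta$.
>
> While $\Theta'\neq\emptyset$:
>
> 1. Take $\pi$ from Lem. 4.1 and query $J(\pi)$.
> 2. Draw $u$ uniformly from $[-1,0]^{\mathcal I}$. For $i\in\mathcal I$, set $\hat g_i=\big(J(\pi[u+he_i])-J(\pi[u])\big)/(\sigma h)$.
> 3. Remove every $\theta$ with $\langle\hat g,V_\theta(\pi)\rangle\ge0$.
>
> Return the policy from Step 1 with the smallest observed value.

**Theorem 4.2.** *Let $\gamma\in(0,B]$ and $\delta\in(0,1)$. For every kernel and every convex $L$-Lipschitz objective, Alg. 2 with the parameters of App. C makes*

$$O\big(N^3S^4A^3\log(NSAB/\gamma)\big)$$

*queries and returns a $\gamma$-optimal policy with probability at least $1-\delta$. It tolerates errors of size $\xi$ in the values, where $\log(L/\xi)=O\big(N\log(NSAB/(\gamma\delta))\big)$.*

The proofs are in App. C. Taking $\gamma=B/T$ and $\delta=1/T$, and then repeating the output, gives $O(\log T)$ expected regret from one value per episode when the objective is fixed.

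### 4.2. Backward induction method

Algs. 1 and 2 handle exponentially many candidates. For smooth objectives we can avoid candidates altogether. By Lem. 2.1(1), minimizing $J$ over a single step $\pi_n$ is a convex problem on a known set.

> **Algorithm 3: Repeated backward induction**
>
> **Input:** $\alpha$, an accuracy $\chi\in[0,1]$, and any initial policy $\pi^0\in\Pi_\alpha$.
>
> In each pass, for $n=N,N-1,\dots,1$, replace $\pi_n$ by a $\chi$-approximate minimizer of $J$ over $(\Delta^\alpha)^{\mathcal X}$, keeping the other steps fixed. Let $\pi^k$ be the policy after $k$ passes.

For linear $F$, a decision rule that is optimal under one state distribution with full support is optimal under all of them. This is why one exact pass suffices. For nonlinear $F$, each step is still optimal in this sense, but for the gradient at the time of its update. Smoothness shows that these gradients can differ substantially only if the pass makes substantial progress.

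Let $\|\mu\|_{\infty,1}=\max_n\|\mu_n\|_1$, with dual norm $\|\cdot\|_{1,\infty}$. Call $F$ *$\beta$-smooth* if it is convex and differentiable on $\mathbb R^{NSA}$ and $\|\nabla F(\mu)-\nabla F(\mu')\|_{1,\infty}\le\beta\|\mu-\mu'\|_{\infty,1}$ for all $\mu,\mu'$.

**Theorem 4.3.** *Let $F$ be $\beta$-smooth with $\beta>0$, and set $\omega=N(A/\alpha)^N(1+2\beta)\sqrt\chi$. For every kernel and every $k\ge1$,*

$$J(\pi^k)-\min_\Pi J\le\frac{16\beta N}{k+3}+\alpha BN+k\omega.$$

*If $F$ is also $\lambda$-strongly convex for $\|\cdot\|_{\infty,1}$, the first term can be replaced by $B\big(1+\frac{\lambda}{4\beta N}\big)^{-k}$.*

*In particular, a blind learner that knows $\beta$ finds a $\gamma$-optimal policy in time polynomial in $N$, $S$, $A$, $\beta/\gamma$ and $\log(B/\gamma)$.*

The proof is in App. D. With exact minimization we have $\omega=0$, and $\alpha$ can be arbitrarily small without slowing the convergence.

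Smoothness is needed for this algorithm. Take one state and $N=A=2$, and let $z_n$ be the probability of the first action at step $n$. For $F=|z_1-z_2|+(z_1+z_2)/2$, the uniform policy is a fixed point of exact backward induction, and its suboptimality is $1/2$. We leave open whether the guarantees of Thms. 3.2, 3.4 and 4.2 can be achieved in polynomial time.

## Impact Statement

The results are mathematical, and we see no direct societal risk arising from them.

## A. Auxiliary results

### A.1. Proof of Lem. 2.1

Unrolling (1) gives a sum over paths, in which each term contains at most one policy factor per step. This proves (1). It also proves (4), because $\pi'\le(A/\alpha)\pi$ entrywise.

For (2), let $\nu^{(n)}$ be the distribution sequence of the policy that follows $\pi'$ before step $n$ and $\pi$ from step $n$ on. Conditioning on $x_n$ gives

$$\langle\ell,\nu^{(n)}-\nu^{(n+1)}\rangle=\sum_x\rho_n^{\pi'}(x)\langle Q_{n,x}^{\pi,\ell},\pi_{n,x}-\pi'_{n,x}\rangle,$$

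and we sum over $n$.

For (3), apply (2) to the chosen subgradient at $\mu^\pi$, use $\|Q_{n,x}^{\pi,\ell}\|_\infty\le LN=B/2$, and then exchange $\pi$ and $\pi'$. ∎

### A.2. Proof of Lem. 2.2

**Step 1: the perturbation.** For both choices of $\sigma$,

$$\mathrm{TV}(\pi[u]_{n,x},\pi_{n,x})\le\sigma(A-1)\le\alpha/A\le\alpha/2,$$

and each entry also moves by at most $\sigma(A-1)$. So $\pi[u]$ is a policy, and Lem. 2.1(3) gives the last bound in (3). Moreover,

$$(1-\alpha)\rho_n^\pi\le\rho_n^{\pi[u]}\le e^\alpha\rho_n^\pi.\tag{6}$$

For $\sigma=\alpha^2/(NA^2)$, this holds because each policy entry changes by a factor in $[1-\alpha/N,1+\alpha/N]$. For $\sigma=\alpha\varepsilon/(NA^2)$, trajectories of the two policies can be coupled to differ with probability at most $N\sigma A\le\alpha\varepsilon$, while $\rho_n^\pi(x)\ge\varepsilon$.

**Step 2: the rounding.** The least element of $G$ lies in $[\eta/2,\eta]$. Hence

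$$\max\{p,\eta/2\}\le\bar p\le e^{\alpha/N}(p+\eta)\quad\text{entrywise}.$$

With $\rho'_n:=\rho_n^{\pi,p+\eta}$, it follows that $\rho_n^\pi\le s_n^\pi\le e^\alpha\rho'_n$.

In particular, each $s^\pi_n$ has total mass at least one, so (1) gives $s_n^\pi(x)\ge\eta/2$. By (6), $|g_{n,x,b}(u)|\le Be^\alpha\rho_n^\pi(x)\le\frac32Bs_n^\pi(x)$. This completes (3).

Let $R_{n,x}=\rho_n^{\pi[u]}(x)/s_n^\pi(x)$. Then $(1-2\alpha)\rho^\pi_n(x)/\rho'_n(x)\le R_{n,x}\le1+2\alpha$, so

$$|1-R_{n,x}|\le2\alpha+\frac{\rho'_n(x)-\rho_n^\pi(x)}{\rho'_n(x)}.$$

Let $\pi^\circ=(1-\alpha)\pi^*+\alpha/A$. Lem. 2.1(4) gives $\rho_n^{\pi^\circ}\le(A/\alpha)^N\rho'_n$. The total mass of $\rho'_n$ is $(1+S\eta)^n\le1+2NS\eta$. Therefore

$$\sum_x\rho_n^{\pi^\circ}(x)|1-R_{n,x}|\le2\alpha+(A/\alpha)^N\,2NS\eta=3\alpha.\tag{7}$$

**Step 3: convexity.** Write $Q=Q^{\pi[u],\ell}$. By convexity of $F$ and Lem. 2.1(2),

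$$J(\pi[u])-J(\pi^\circ)\le\sum_{n,x}\rho_n^{\pi^\circ}(x)\langle Q_{n,x},\pi[u]_{n,x}-\pi^\circ_{n,x}\rangle.$$

We make four replacements.

- Replacing $J(\pi[u])$ by $J(\pi)$ costs at most $\alpha BN/2$.
- Replacing $J(\pi^\circ)$ by $J(\pi^*)$ costs at most $\alpha BN$.
- Replacing $\pi[u]_{n,x}$ by $\pi_{n,x}$ costs at most $\alpha BN/2$.
- Multiplying each term by $R_{n,x}$ costs at most $3\alpha BN$, by (7) and $|\langle Q_{n,x},\pi_{n,x}-\pi^\circ_{n,x}\rangle|\le B$.

The result is

$$J(\pi)-J(\pi^*)\le\sum_{n,x}\rho_n^{\pi^\circ}(x)\frac{\langle g_{n,x}(u),\pi_{n,x}-\pi^\circ_{n,x}\rangle}{s_n^\pi(x)}+5\alpha BN.$$

Since $\pi^\circ_{n,x}=\sum_a\pi^*_n(a|x)v_a$, this is (4) with $c_n(x,a)=\rho_n^{\pi^\circ}(x)\pi_n^*(a|x)$. ∎

## B. Online CURL: missing proofs

### B.1. Proof of Prop. 3.1

Fix $(n,x)$. Let $w^t$ be its weights at the start of episode $t$, and let $W^t$ be their sum, so that $W^1=1$. If $i^t=(n,x,b)$ for some $b$, set

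$$r^t(q,a)=\frac{y^t(\pi^t_n(b|x)-v_a(b))}{M\rho^q},\qquad D^t_a=|\pi^t_n(b|x)-v_a(b)|.$$

Otherwise set both to zero. Every pair that passes the test in Step 4 has $|r^t(q,a)|\le D_a^t\le1$. Also,

$$\mathbb E_tD^t_a\le\|\pi^t_{n,x}-v_a\|_1/d\le2/d.$$

By hypothesis, $\bar p$ always passes the test. Thus $W^t>0$ and (5) is well defined.

**Upper bound on the total weight.** We claim that

$$W^{t+1}\le W^t+\tau\sum_{(q,a):\rho^q<m}w^t(q,a)D^t_a.\tag{8}$$

This is clear if $(n,x)$ is not drawn. If it is drawn, there are two cases.

- If $|y^t|>Mm$, all pairs with $\rho^q\le m$ are eliminated. They carry weight at least $\tau W^t$, so $W^{t+1}\le(1+\tau)(1-\tau)W^t\le W^t$.
- If $|y^t|\le Mm$, all pairs with $\rho^q\ge m$ pass the test. By (5), $\sum_{\rho^q\ge m}w^t(q,a)r^t(q,a)=0$, so their total weight is unchanged. Every other weight is multiplied by at most $1+\tau D_a^t$.

This proves (8). By minimality of $m$, the pairs with $\rho^q<m$ carry weight less than $\tau W^t$, and this set is determined before $i^t$ is drawn. Hence $\mathbb E_t\log(W^{t+1}/W^t)\le2\tau^2/d$, and

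$$\mathbb E\log W^{T+1}\le2\tau^2T/d.$$

**Lower bound on the total weight.** Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\log W^{T+1}\ge\log w^{T+1}(\bar p,a)\ge-\Lambda+\tau\sum_tr^t(\bar p,a)-\tau^2\sum_tD_a^t.$$

The two bounds give $\mathbb E\sum_tr^t(\bar p,a)\le\Lambda/\tau+4\tau T/d$. The claim follows from

$$\mathbb E_t\,r^t(\bar p,a)=\frac{\langle\bar y^t_{n,x},\pi^t_{n,x}-v_a\rangle}{dM\,s_n^{\pi^t}(x)}.\qquad∎$$

### B.2. Proof of Thm. 3.2

Let $g^t$ be the policy subgradient associated with $F^t$ and $\pi^t$. With exact values, (2) gives $y^t=\frac12\int_{-1}^1g^t_i(u)\,du_i$ when $i^t=i$. Errors in the values change $y^t$ by at most $\xi/\sigma\le\alpha Bs_n^{\pi^t}(x)$, by (3). Therefore

$$|y^t|\le2Bs_n^{\pi^t}(x),\qquad|\bar y^t_i-\mathbb E_ug_i^t(u)|\le\alpha Bs_n^{\pi^t}(x).$$

The first inequality is the hypothesis of Prop. 3.1.

Average (4) over $u$. Replacing $\mathbb E_ug^t$ by $\bar y^t$ costs at most $2\alpha BN$. Replacing $\pi^t$ by the played policies costs at most $\alpha BN/2$. So the regret of episode $t$ is at most

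$$\sum_{n,x,a}c_n(x,a)\frac{\langle\bar y^t_{n,x},\pi^t_{n,x}-v_a\rangle}{s_n^{\pi^t}(x)}+8\alpha BN.$$

The coefficients $c_n(x,a)$ are nonnegative, do not depend on $t$, and sum to $N$. For $T\ge d\Lambda$, Prop. 3.1 yields

$$\mathbb E[R_T(\pi^*)]\le4MN\sqrt{d\Lambda T}+8\alpha BNT.\tag{9}$$

Substituting $M=4LN$ and $\alpha=1/(4T)$ gives the claim. For $T<d\Lambda$, use $R_T\le BT\le B\sqrt{d\Lambda T}$. ∎

### B.3. Proof of Thm. 3.4

Keep the formula for $\tau$, and take

$$\alpha=\frac{NS^{3/4}A^{3/2}}{\varepsilon\sqrt L\,T^{1/4}},\qquad\sigma=\frac{\alpha\varepsilon}{NA^2},\qquad M=\frac N{\sigma\varepsilon}.$$

The claimed bound is $\tilde O(\alpha LN^2T)$. If $\alpha>1/4$, it holds for any learner because $R_T\le BT$.

Otherwise, $|y^t|\le N/\sigma=M\varepsilon\le Ms_n^{\pi^t}(x)$. Averaging over the sign gives the same $\bar y^t$ as with two exact values. Hence (9) holds; for $T<d\Lambda$ it follows from $R_T\le NT$. It reads

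$$\mathbb E[R_T(\pi^*)]\le\frac{4N^3A^2}{\alpha\varepsilon^2}\sqrt{d\Lambda T}+16\alpha LN^2T.$$

Since $d\Lambda=\tilde O(N^2S^3A^2)$, both terms have the claimed order. ∎

### B.4. Proof of Prop. 3.3

We use the standard combination lock with a uniformly random word $z\in\mathcal A^N$. The agent starts in state $1$. At step $n$, action $z_n$ keeps it there, and every other action sends it to the absorbing state $2$. Define

$$\phi_z(\pi):=\mu^\pi_N(1,z_N)=\prod_n\pi_n(z_n|1).$$

Then $\sum_z\phi_z(\pi)=1$ for every $\pi$, and $\max_\pi\phi_z(\pi)=1$.

**Part 1.** Let $F^t(\mu)=Z_t-\frac12\mu_N(1,z_N)$, with $Z_t$ independent and uniform on $[1/2,1]$. Let $\mathbb E_0$ refer to a run in which the learner observes $Z_t$ itself.

Given the same past, the observations in the two runs are at total variation distance $\phi_z(\pi^t)$. Coupling the runs episode by episode gives

$$\mathbb E_z\phi_z(\pi^t)\le\sum_{j\le t}\mathbb E_0\phi_z(\pi^j).$$

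The right side averages to $t/A^N$ over $z$. The regret $(1-\phi_z(\pi^t))/2$ of episode $t$ is nonnegative, and its mean is at least $1/4$ when $t\le A^N/2$. Some choice of $z$ and $(Z_t)$ attains at least the mean total regret.

**Part 2.** Let $J=-\phi_z$, and let the oracle answer $0$ whenever $\phi_z(\pi)\le\xi$. Fix the learner's randomness and run it with all answers equal to $0$. Each query has $\phi_z>\xi$ for at most $1/\xi$ words. The output has $\phi_z>1/2$ for at most one word. For every other word, this is the true run and the learner fails. ∎

## C. Cutting-plane method

### C.1. Proof of Lem. 4.1

The maps $V_\theta$ are continuous and take values in the $d$-dimensional space of arrays whose entries sum to zero at each $(n,x)$. Let $\kappa=(\min G)^N/A$. Since $\rho_n^{\pi,q}(x)\ge(\min G)^N$, we have $\pi+\kappa V_\theta(\pi)\in\Pi_\alpha$ for all $\pi\in\Pi_\alpha$.

Call $U\subseteq\Theta'$ *large* if $|U|>d|\Theta'|/(d+1)$, and define

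$$C(\pi)=\bigcap_{U\text{ large}}\operatorname{conv}\{V_\theta(\pi):\theta\in U\}.$$

Any $d+1$ large sets share an element, so $C(\pi)\ne\emptyset$ by Helly's theorem. The correspondence $\pi\mapsto\pi+\kappa C(\pi)$ has a closed graph and nonempty convex values in the compact convex set $\Pi_\alpha$. By Kakutani's theorem it has a fixed point $\pi$, at which $0\in C(\pi)$.

For any $z$, the vectors $V_\theta(\pi)$ with $\langle z,V_\theta(\pi)\rangle<0$ do not have $0$ in their convex hull. The set of such $\theta\in\Theta'$ is therefore not large. ∎

### C.2. Proof of Thm. 4.2

Set

$$\alpha=\frac\gamma{14BN},\qquad K=\lfloor(d+1)\log|\Theta|\rfloor+1,\qquad h=\frac{\alpha\delta}{3dK},\qquad\xi=\frac{\alpha B\eta\sigma h}4.$$

**Number of queries.** By Lem. 4.1, each round removes at least a fraction $1/(d+1)$ of $\Theta'$. So there are at most $K$ rounds, each with $d+2$ queries. The bound follows from $\log|\Theta|=O(NS^2A\log(NSA/\alpha))$.

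**Accuracy of the slopes.** Fix a round and $i=(n,x,b)$, and write $s=s_n^\pi(x)$. By (2), the exact difference quotient lies between $g_i(u)$ and $g_i(u+he_i)$.

In the integral of $g_i(u+he_i)-g_i(u)$ over $u_i\in[-1,0]$, everything cancels except two intervals of length $h$. By (3), this nonnegative variable therefore has mean at most $3hBs$. By Markov's inequality, it exceeds $\alpha Bs$ with probability at most $\delta/(dK)$.

Errors in the values add at most $2\xi/(\sigma h)\le\alpha Bs$. Thus, with probability at least $1-\delta$, in all rounds and coordinates,

$$|\hat g_i-g_i(u)|\le2\alpha Bs,\qquad|\hat g_i|\le2Bs.$$

**Correctness.** Work on this event. Take $c$ from Lem. 2.2 for an optimal $\pi^*$. Round it down to multiples of $\alpha/(SA)$ to get $c'$, and let $\theta^*=(\bar p,c')$.

In (4), replacing $g(u)$ by $\hat g$ costs at most $4\alpha BN$. Then replacing $c$ by $c'$ costs at most $4\alpha BN$, because $\|c_n-c'_n\|_1\le\alpha$ and each ratio is at most $4B$ in absolute value. So in every round,

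$$J(\pi)-J(\pi^*)\le-\langle\hat g,V_{\theta^*}(\pi)\rangle+13\alpha BN.$$

The guess $\theta^*$ is eventually removed, and the policy of that round is $13\alpha BN$-optimal. Selecting the output by observed values loses at most $2\xi\le\alpha BN$ more. ∎

## D. Backward induction: proof of Thm. 4.3

Let $\pi^*$ minimize $J$ over $\Pi_\alpha$, and set $\mu^*=\mu^{\pi^*}$ and $E_k=J(\pi^k)-J(\pi^*)$. By Lem. 2.1(3), $J(\pi^*)\le\min_\Pi J+\alpha BN$. It remains to bound $E_k$.

Consider the pass from $\pi^k$ to $\pi^+=\pi^{k+1}$. For $n\in[N+1]$, define:

- $\pi^{(n)}=(\pi^k_{<n},\pi^+_{\ge n})$, the policy just after step $n$ is updated, with $\mu^{(n)}=\mu^{\pi^{(n)}}$ and $\ell^{(n)}=\nabla F(\mu^{(n)})$;
- $\nu^{(n)}$, the distribution sequence of the policy $(\pi^*_{<n},\pi^+_{\ge n})$.

Thus $\mu^{(1)}=\nu^{(1)}=\mu^+:=\mu^{\pi^+}$, $\mu^{(N+1)}=\mu^{\pi^k}$ and $\nu^{(N+1)}=\mu^*$.

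**Step 1: optimality of one update.** Let $\pi'\in\Pi_\alpha$ differ from $\pi^{(n)}$ only at step $n$. By Lem. 2.1(1), the segment from $\mu^{(n)}$ to $\mu^{\pi'}$ is feasible for that update. Its length in $\|\cdot\|_{\infty,1}$ is at most $2$. For $t\in(0,1]$, smoothness gives

$$-\chi\le t\langle\ell^{(n)},\mu^{\pi'}-\mu^{(n)}\rangle+2\beta t^2.$$

Taking $t=\sqrt\chi$, or $t\to0$ if $\chi=0$, we obtain

$$\langle\ell^{(n)},\mu^{(n)}-\mu^{\pi'}\rangle\le\zeta:=(1+2\beta)\sqrt\chi.\tag{10}$$

**Step 2: progress bounds the change of gradients.** A convex $\beta$-smooth function satisfies (Nesterov, 2018, Thm. 2.1.5)

$$F(\mu')\ge F(\mu)+\langle\nabla F(\mu),\mu'-\mu\rangle+\tfrac1{2\beta}\|\nabla F(\mu')-\nabla F(\mu)\|_{1,\infty}^2.$$

Apply this with $\mu=\mu^{(n)}$ and $\mu'=\mu^{(n+1)}$, use (10), and sum over $n$. Since $N\zeta\le\omega$,

$$\sum_{n=1}^N\|\ell^{(n+1)}-\ell^{(n)}\|_{1,\infty}^2\le2\beta(E_k-E_{k+1}+\omega).\tag{11}$$

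**Step 3: changing the state distribution.** Define

$$H_n(x)=\max_{v\in\Delta^\alpha}\langle Q^{\pi^+,\ell^{(n)}}_{n,x},\pi^+_{n,x}-v\rangle\ge0.$$

Choose the maximizers as step $n$ of $\pi'$ in (10). Lem. 2.1(2) then gives $\sum_x\rho_n^{\pi^k}(x)H_n(x)\le\zeta$.

The policies defining $\nu^{(n)}$ and $\nu^{(n+1)}$ differ only at step $n$, and both follow $\pi^+$ afterwards. By Lem. 2.1(2, 4),

$$\langle\ell^{(n)},\nu^{(n)}-\nu^{(n+1)}\rangle\le\sum_x\rho_n^{\pi^*}(x)H_n(x)\le(A/\alpha)^N\zeta=\omega/N.$$

**Step 4: summation by parts.** Since $\nu^{(1)}=\mu^+$ and $\nu^{(N+1)}=\mu^*$,

$$\sum_{n=1}^N\langle\ell^{(n)},\nu^{(n)}-\nu^{(n+1)}\rangle=\langle\ell^{(1)},\mu^+-\mu^*\rangle+\sum_{n=2}^N\langle\ell^{(n)}-\ell^{(n-1)},\nu^{(n)}-\mu^*\rangle.$$

Let $R=\max_n\|\nu^{(n)}-\mu^*\|_{\infty,1}$. Step 3, the Cauchy–Schwarz inequality and (11) give

$$\langle\nabla F(\mu^+),\mu^+-\mu^*\rangle\le\omega+R\sum_{n=2}^N\|\ell^{(n)}-\ell^{(n-1)}\|_{1,\infty}\le\omega+R\sqrt{2\beta N(E_k-E_{k+1}+\omega)}.\tag{12}$$

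**The convex case.** The left side of (12) is at least $E_{k+1}$, and $R\le2$. Put $C=8\beta N$ and $E'_k=E_k-k\omega$. Then

$$\max\{E'_{k+1},0\}^2\le C(E'_k-E'_{k+1}).$$

Each gradient difference has norm at most $2\beta$, so the first inequality in (12) gives $E'_1\le C/2$.

Suppose that $E'_k\le2C/(k+3)$. If $E'_{k+1}>2C/(k+4)$, then

$$E'_k>\frac{2C(k+6)}{(k+4)^2}\ge\frac{2C}{k+3},$$

a contradiction. By induction, $E_k\le16\beta N/(k+3)+k\omega$.

**The strongly convex case.** Let $r=\|\mu^+-\mu^*\|_{\infty,1}$. For $j<n$, we have $\nu_j^{(n)}=\mu_j^*$. For $j\ge n\ge2$, the distributions $\nu_j^{(n)}$ and $\mu_j^+$ are the images of $\mu^*_{n-1}$ and $\mu^+_{n-1}$ under the same Markov kernel, so $\|\nu_j^{(n)}-\mu_j^+\|_1\le r$. Hence $R\le2r$.

The left side of (12) is now at least $E_{k+1}+\lambda r^2/2$. Maximizing over $r$ gives

$$E_{k+1}\le\omega+\frac{4\beta N}\lambda(E_k-E_{k+1}+\omega).$$

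Equivalently, $E_{k+1}\le(1+\frac\lambda{4\beta N})^{-1}E_k+\omega$. Iterating from $E_0\le B$ proves the second bound.

**Running time.** Rescale so that $B=1$, and let $\gamma\le1/2$. Take $\alpha=\gamma/(3N)$ and $k=\lceil48\beta N/\gamma\rceil$, and choose $\chi$ so that $k\omega\le\gamma/3$. Then $\log(1/\chi)$ is polynomial in the stated parameters.

We use the following result (Grötschel et al., 1988, Sec. 4.3). Suppose that a convex body is given by a weak membership oracle and explicit inner and outer balls. Then a linear function can be approximately minimized over it in time polynomial in the dimension and in the encoding lengths of the data and the accuracy.

For the update at step $n$, apply it to the truncated epigraph

$$\{(\pi_n,y):\ \pi_n\in(\Delta^\alpha)^{\mathcal X},\ J(\pi)\le y\le J(\pi^{(n+1)})+2\},$$

written in the coordinates $b<A$. It has polynomial diameter, and it contains a ball of inverse polynomial radius around the uniform rule at height $J(\pi^{(n+1)})+3/2$. Approximate values of $J$ provide the weak membership oracle. By Lem. 2.1(3), projecting the nearly feasible output onto $(\Delta^\alpha)^{\mathcal X}$ loses only a polynomial factor in accuracy. Each of the $kN$ updates therefore takes polynomial time. ∎
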